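# When Determinization Can Be Avoided: Timeline-Based Planning and Synthesis over Finite Constraint Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** An existential statement of a qualitative synchronization rule is checked by an automaton whose state is a vector of bits linked by implications. We replace the implications by an arbitrary fixed finite constraint language Γ that contains the constants and has at least two domain elements. We then determine when the usual blowups can be avoided. All statements over Γ have deterministic automata of singly exponential size if and only if Γ has an edge polymorphism. They can all be complemented, or disambiguated, within singly exponential size if and only if Γ has a Taylor polymorphism.

For turn-based games on finite plans, strategy existence with triggerless rules is EXPTIME-complete if Γ has an edge polymorphism and 2EXPTIME-complete otherwise. With triggers, it is 2EXPTIME-complete if Γ has a Taylor polymorphism and 3EXPTIME-complete otherwise. We also classify plan existence and validity. The main step, which builds on Zhuk's theory of strong subuniverses, shows that a chain of Taylor constraints of any length and width is solvable once adjacent links agree on their polynomial equations of bounded degree.

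## 1 Introduction

In timeline-based planning [21], a system is described by state variables that evolve in parallel. Its admissible behaviors are specified by synchronization rules. A rule requires that, for every interval in which a variable takes a given value, one of several existential statements holds. Timeline-based games add an adversarial environment, and solving them is 2EXPTIME-complete [18]. Controllers are extracted from deterministic automata for the rules, so the cost of determinization governs the cost of synthesis.

Acampora et al. [1] asked which rules avoid this cost. They started from qualitative rules, for which plan existence is PSPACE-complete [14]. Among these they singled out the *eager* rules, which a deterministic finite automaton (DFA) of singly exponential size can check greedily. The journal version [15] corrects the definition by excluding disjunction, and shows that disjunction can rule out such automata.

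The construction of [1] tracks *snapshots*, that is, sets of token endpoints that have already been matched. A snapshot is a vector of bits, and its legal updates are described by implications. Planning frameworks, however, attach much more general constraints to their rules [16]. This suggests asking the maximality question of [1] about the constraints themselves. Which constraints may govern a snapshot before a further exponential becomes unavoidable?

We answer this question for every fixed finite constraint language Γ with constants. The state of a statement is now a vector over the domain of Γ, and its updates are conjunctions of constraints from Γ. Two boundaries emerge.

- *Determinization* stays within one exponential exactly when Γ has an edge polymorphism.
- *Complementation* and *disambiguation* stay within one exponential exactly when Γ has a Taylor polymorphism. This is the tractable side of the dichotomy of Bulatov [9] and Zhuk [25] for constraint satisfaction problems (CSPs).

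The first boundary governs plan existence and synthesis from triggerless rules. The second governs validity and synthesis from rules with triggers. No complexity-theoretic assumption is needed to separate the cases.

The upper bound for edge polymorphisms follows directly from the theory of few subpowers [7]. The matching lower bound uses Barto's theorem [3] and a gadget in the spirit of the pentagons of Bova, Chen and Valeriote [8].

The main new result is the upper bound for Taylor polymorphisms. A word turns a statement into a CSP instance, but a polynomial-time algorithm for that instance does not yield an automaton. An automaton needs a proof of unsatisfiability that can be checked from left to right, with memory independent of the length of the word. For Horn constraints, such proofs come from the translation of two-way alternating automata into one-way automata [17]. We obtain them for all Taylor languages by propagating polynomial equations of bounded degree. The underlying consistency theorem is an analogue of Valeriote's intersection property [24], which characterizes bounded width [4].

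Other recent work studies parameters of the subset construction [2], and CSPs whose relations are presented by automata [10]. We know of no earlier classification of the present kind.

Section 2 fixes notation. Section 3 defines the fragments and states the classification. Section 4 proves the consistency theorem. Sections 5 and 6 build automata for statements and for solution plans. Section 7 proves the lower bounds, and Section 8 concludes.

## 2 Background

### 2.1 Plans, Words, and Games

A *state variable* $x$ has a finite domain $V_x$ and a transition function $T_x:V_x\to 2^{V_x}$. A *token* for $x$ is a value with a positive integer duration. A *timeline* is a sequence of consecutive tokens that respects $T_x$. A *plan* has one timeline for each variable, all with the same horizon $H\ge1$. Durations are otherwise unrestricted.

A qualitative *existential statement* asks for tokens $a_1,\dots,a_n$ with prescribed variables and values. Their endpoints, and those of the trigger token $a_0$ if there is one, must satisfy a conjunction of atoms $s\le s'$ and $s<s'$.

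We encode a plan by a word $\sigma_0\cdots\sigma_H$, where $\sigma_t$ is the set of propositions true at time $t$:

- $\mathit{start}(x,v)$ and $\mathit{end}(x,v)$ say that a token of $x$ with value $v$ starts or ends at $t$;
- $\mathit{hold}(x,v)$ says that $x$ has value $v$ during $[t,t+1)$;
- $\mathit{first}$ and $\mathit{last}$ say that $t=0$ and $t=H$.

To *mark* a token, we add propositions $\mathit{start}(a_0)$ and $\mathit{end}(a_0)$ at its endpoints. The encodings of plans are recognized by a DFA of singly exponential size, with which we intersect tacitly. A nondeterministic finite automaton (NFA) is *unambiguous* if every word has at most one accepting run.

We use the following basic form of game. The variables are divided between the controller, Charlie, and the environment, Eve. At each time, first Charlie and then Eve decide, for each of their variables, whether to continue the current token or start a new one. At time 0 they must start one. Closing all tokens after a time unit gives a plan. Charlie wins if one of these plans is a solution.

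Let $\exp_1(n)=2^n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. Size $\exp_k$ *suffices* if $\exp_k$ of a polynomial in the input size is an upper bound. It is *necessary* if, for every $n$, some input of size polynomial in $n$ requires at least $\exp_k(n)$ states.

### 2.2 Constraint Languages

Throughout, Γ is a fixed finite set of relations on a finite set $D$ with $|D|\ge2$, and Γ contains all singleton unary relations.

A *pp-formula* is built from relations of Γ and equality by conjunction and existential quantification. A *polymorphism* is an operation on $D$ that preserves all relations of Γ when applied coordinatewise. All polymorphisms are idempotent. A relation is pp-definable if and only if all polymorphisms preserve it.

An *edge* operation has arity at least 3 and satisfies
$$f(y,y,x,\dots,x)=f(y,x,y,x,\dots,x)=x,$$
as well as $f(x,\dots,x,y,x,\dots,x)=x$ whenever $y$ is in position 4 or later. We call Γ *Taylor* if it has a *cyclic* polymorphism, that is, one of arity $r\ge2$ with $c(x_1,\dots,x_r)=c(x_2,\dots,x_r,x_1)$. This is equivalent to having a Taylor polymorphism [6], and it follows from having an edge polymorphism.

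We use three known facts.

- **(F1)** An edge operation $f$ preserves at most $2^{\mathrm{poly}(n)}$ subsets of $D^n$, and each is generated under $f$ by polynomially many tuples [7]. Membership in a subset given by generators is in NP [12].
- **(F2)** If the algebra of polymorphisms of Γ generates a congruence modular variety, then Γ has an edge polymorphism [3, 7].
- **(F3)** If Γ is not Taylor, its algebra of polymorphisms has a subalgebra with a two-element quotient on which all operations are projections [6, 11].

A *polynomial operation* of an algebra is a term operation with some arguments replaced by constants.

## 3 Fragments Defined by Constraint Languages

**Definition 1 (Γ-statement).** A *Γ-statement* $\mathcal E$ consists of internal variables $\bar y=y_1,\dots,y_n$ and a list of guarded constraints $g\Rightarrow\varphi(\bar y,\bar y')$. Here $g$ is a Boolean combination of propositions and $\varphi$ is a pp-formula.

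For a letter $\sigma$, let $\tau_\sigma\subseteq D^n\times D^n$ be defined by the conjunction of those $\varphi$ whose guards hold in $\sigma$. A *run* on a word of length $N$ is a sequence $s_0,\dots,s_N\in D^n$ with $(s_{t-1},s_t)\in\tau_\sigma$ whenever $\sigma$ is the $t$-th letter. A word *satisfies* $\mathcal E$ if it has a run.

Thus $\mathcal E$ describes an NFA with $|D|^n$ states. Initial and final conditions are expressed by the guards $\mathit{first}$ and $\mathit{last}$.

**Definition 2 (Γ-problem).** A *Γ-rule* has one of the forms
$$a_0[x_0=v_0]\to\mathcal E_1\vee\dots\vee\mathcal E_k,\qquad \top\to\mathcal E_1\vee\dots\vee\mathcal E_k,$$
where the $\mathcal E_i$ are Γ-statements. The first form holds in a plan if, for every token of $x_0$ with value $v_0$, the plan with that token marked satisfies some $\mathcal E_i$. The second, *triggerless*, form holds if the plan satisfies some $\mathcal E_i$.

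A *Γ-problem* consists of state variables and Γ-rules. Its *solutions* are the plans in which all rules hold. It is *valid* if every plan is a solution.

Qualitative rules translate in polynomial time into Γ-rules for $\Gamma=\{\le,\{0\},\{1\}\}$ on $\{0,1\}$. For each endpoint $s$, take a variable $y_s$ meaning that $s$ has occurred, and impose the following.

- $y_s$ starts at 0, ends at 1, and never decreases.
- $y'_s\le y_s$ at letters that lack the event required by $s$.
- $y'_{s'}\le y'_s$ for each atom $s\le s'$.
- $y'_{s'}\le y_s$ for each atom $s<s'$, including the implicit atoms $\mathit{start}(a)<\mathit{end}(a)$.
- $\mathit{end}(x,v)\Rightarrow y_{\mathit{start}(a)}\le y'_{\mathit{end}(a)}$ for each quantified token $a[x=v]$.

The last constraint makes the two endpoints of $a$ belong to the same token. The states of this statement correspond to the snapshots of [1].

**Theorem 1.** *Let Γ be as in Section 2.2.*

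1. *If Γ has an edge polymorphism, size $\exp_1$ suffices for DFAs for Γ-statements. Otherwise size $\exp_2$ is necessary.*
2. *If Γ is Taylor, size $\exp_1$ suffices for unambiguous automata for Γ-statements and for their negations. Otherwise size $\exp_2$ is necessary, both for unambiguous automata for statements and for NFAs for their negations.*

**Theorem 2.** *Let Γ be as in Section 2.2. In the following table on Γ-problems, each size is sufficient and necessary. Each decision problem is complete for the stated class under polynomial-time reductions.*

| | Edge | Taylor, no edge | Not Taylor |
|---|---|---|---|
| DFA for solutions, triggerless rules | $\exp_1$ | $\exp_2$ | $\exp_2$ |
| DFA for solutions, all rules | $\exp_2$ | $\exp_2$ | $\exp_3$ |
| Strategy existence, triggerless rules | EXPTIME | 2EXPTIME | 2EXPTIME |
| Strategy existence, all rules | 2EXPTIME | 2EXPTIME | 3EXPTIME |
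| Plan existence | PSPACE | EXPSPACE | EXPSPACE |
| Validity | PSPACE | PSPACE | EXPSPACE |

Implications, 2-SAT, and linear equations over a finite field fall in the first column. Hence its upper bounds apply to all qualitative problems. Horn 3-SAT falls in the second column, and 3-SAT in the third.

## 4 From Relations to Polynomial Equations

In this section Γ is Taylor. Fix an arity $r$ in which it has a cyclic polymorphism. Among the $r$-ary cyclic polymorphisms, choose $c$ so that the clone it generates is minimal under inclusion. Let $\mathbf D=(D;c)$. Every pp-definable relation is a subuniverse of a power of $\mathbf D$.

For a prime $p$ not dividing $r$, we regard $\mathbb Z_p^k$ as an algebra in which $c$ is the *average* $r^{-1}(x_1+\dots+x_r)$. Its nonempty subuniverses are the cosets of subspaces. Indeed, multiplication by $r^{-1}$ permutes a subuniverse that contains 0, so such a subuniverse is closed under addition.

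### 4.1 The Closure

Set $d=1+|D|^{|D|^2}$. A function $D^n\to\mathbb Z_p$ has *degree at most $j$* if it is a sum of functions that each depend on at most $j$ coordinates. Equivalently, it is a polynomial of degree at most $j$ in the indicators $[x_i=a]$.

**Definition 3 (Closure).** Let $X\subseteq D^n$. A tuple $x$ belongs to $\mathrm{cl}(X)$ if, for every prime $p\le|D|$, every function $D^n\to\mathbb Z_p$ of degree at most $d$ that vanishes on $X$ also vanishes at $x$.

This is a closure operator with $\mathrm{cl}(\emptyset)=\emptyset$. The sets $X$ and $\mathrm{cl}(X)$ have the same projection onto any set of at most $d$ coordinates. For every set $I$ of coordinates, $x\in\mathrm{cl}(X)$ implies $x_I\in\mathrm{cl}(\mathrm{pr}_I X)$.

**Lemma 1.** *The closure of a subuniverse of $\mathbf D^n$ is a subuniverse. Closed subsets of $D^n$ have canonical descriptions of polynomial size, and strict chains of them have polynomial length.*

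*Proof.* Let $X$ be a subuniverse, and let $\phi$ have degree at most $d$ and vanish on $X$. Then $\phi(c(x^1,\dots,x^r))=0$ for all $x^1,\dots,x^r\in X$. As $c$ acts coordinatewise, this expression has degree at most $d$ in each argument separately. We may therefore extend the range of the arguments from $X$ to $\mathrm{cl}(X)$, one at a time. Hence $c$ preserves $\mathrm{cl}(X)$.

A closed set is determined by its spaces of vanishing polynomials, one for each prime. Each space has dimension at most $(n|D|+1)^d$ and has a canonical echelon basis. When the set shrinks, all these spaces grow weakly and one grows strictly. ∎

### 4.2 Homomorphisms to $\mathbb Z_p$

A map on $\mathbb Z_p^k$ is *triangular* if it adds to each entry a function of the preceding entries. The triangular maps form a Sylow $p$-subgroup of the symmetric group on $\mathbb Z_p^k$. The next lemma bounds the degree of Sims's sifting procedure [23].

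**Lemma 2.** *Let a group $G$ act coordinatewise on $(\mathbb Z_p^k)^n$ by triangular maps. Every orbit is the zero set of ordinary polynomials in the $kn$ entries, of degree at most $\kappa^{k^2}$, where $\kappa=k(p-1)$.*

*Proof.* Split a point $x$ into layers $x^1,\dots,x^k\in\mathbb Z_p^n$, where layer $j$ collects the $j$-th entries. Fix a point $o$ in the orbit $O$.

Let $G_j$ be the subgroup of those $g$ for which $go$ agrees with $o$ below layer $j$. On all points that agree with $o$ below layer $j$, an element $g\in G_j$ adds a fixed vector $v_g$ to layer $j$. The vectors $v_g$ form a subspace. Choose $g_1,\dots,g_s\in G_j$ whose vectors are a basis. Choose affine forms $\ell_1,\dots,\ell_s$ in $x^j$ that give the coordinates of $x^j-o^j$ whenever it lies in this subspace. Put
$$S_j(x)=g_1^{-\ell_1(x)}\cdots g_s^{-\ell_s(x)}\,x,$$
reading each $\ell_a(x)$ as an integer in $\{0,\dots,p-1\}$.

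The point $S_j(x)$ always lies in the orbit of $x$. If $x\in O$ agrees with $o$ below layer $j$, then $S_j(x)$ also agrees with $o$ in layer $j$. Hence $x\in O$ if and only if $S_k(\cdots S_1(x)\cdots)=o$.

Each factor $g_a^{-\ell_a(x)}$ adds to an entry a function of $\ell_a(x)$ and of at most $k-1$ entries of lower layers. Such a function is a polynomial of degree at most $\kappa$ in these arguments. By induction on $i$, the entries of layer $i$ have degree at most $\kappa^i$ in $x$ after any number of factors. Thus each $S_j$ has degree at most $\kappa^k$, and the bound follows. ∎

The next proof adapts the minimal-set technique of tame congruence theory [20].

**Lemma 3.** *Let $W\le\mathbf D^n$, let $h:W\to\mathbb Z_p$ be a homomorphism, and let $u\in W$ and $q\ne h(u)$. Some function $D^n\to\mathbb Z_p$ of degree at most $d-1$ vanishes on $h^{-1}(q)$ but not at $u$.*

*Proof.* If $h^{-1}(q)$ is empty, take the constant 1. Otherwise $h$ is onto.

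*Localization.* Every unary polynomial operation of $W$ acts coordinatewise and induces an affine map on $\mathbb Z_p$. Call the linear coefficient of that map its *slope*. Among the polynomial operations $e$ with $h\circ e=h$, choose one whose image $M$ is smallest. Passing to a power, assume that $e$ is idempotent.

Let $\mathbf M=(M;e\circ c)$. Then $h$ maps $\mathbf M$ homomorphically onto $\mathbb Z_p$. From now on, polynomial operations are those of $\mathbf M$.

A unary polynomial operation $g$ of nonzero slope is a permutation. Indeed, some power $g^j$ satisfies $h\circ g^j=h$, so $g^j\circ e$ has image $M$ by minimality.

For a fixed $o\in M$, it follows that $x\cdot y=e(c(x,y,o,\dots,o))$ is a quasigroup operation. By finiteness its divisions are polynomial operations. Hence so is
$$m(x,y,z)=(x/(y\backslash y))\cdot(y\backslash z),$$
which satisfies $m(x,y,y)=m(y,y,x)=x$. It induces $x-y+z$ on $\mathbb Z_p$.

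*Operations of slope zero.* An idempotent $f$ of slope 0 is constant. To see this, note that $x\mapsto m(x,f(x),o)$ has slope 1, so it is injective, and it sends the whole image of $f$ to $o$.

Let $\alpha<\beta$ be a covering pair of congruences of $\mathbf M$. We claim that every $f$ of slope 0 maps $\beta$-related elements to $\alpha$-related elements.

Suppose that $a\equiv_\beta b$ but $f(a)\not\equiv_\alpha f(b)$. Modulo $\alpha$, the pairs $(f'(f(a)),f'(f(b)))$, with $f'$ a unary polynomial operation, form a reflexive relation preserved by all polynomial operations. Since $m$ is among them, this relation is a congruence, and it must be $\beta/\alpha$. So some $f'\circ f$ fixes $a$ and $b$ modulo $\alpha$. An idempotent power of $f'\circ f$ is then nonconstant and has slope 0, a contradiction.

*The operations of slope one form a $p$-group $G$.* Let $g\in G$ be the identity modulo $\beta$. We show that $g^p$ is the identity modulo $\alpha$.

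Fix $x$, and put $y=g(x)$ and $\theta(z)=m(y,x,z)$. The map $z\mapsto m(g(z),\theta(z),x)$ has slope 0 and sends $x$ to $x$. So, for $z\equiv_\beta x$,
$$m(g(z),\theta(z),x)\equiv_\alpha x=m(\theta(z),\theta(z),x).$$
The map $m(\cdot,\theta(z),x)$ is a permutation, and therefore induces a permutation modulo $\alpha$. Thus $g(z)\equiv_\alpha\theta(z)$, and by iteration $g^p(x)\equiv_\alpha\theta^p(x)$.

Now $\theta^p(x)=f(y)$, where
$$f(w)=m(w,x,m(w,x,\dots m(w,x,x)\dots))$$
has $p$ occurrences of $w$. The slope of $f$ is $p=0$, so $f(y)\equiv_\alpha f(x)=x$.

Descending along a maximal chain of congruences shows that every element of $G$ has $p$-power order.

*Separation.* The element $m(\cdot,a,b)$ of $G$ maps $a$ to $b$, and it preserves $h$ if $h(a)=h(b)$. So $G$ is transitive on $M$, and $O=M\cap h^{-1}(q)$ is an orbit of the subgroup that preserves $h$.

On each projection $M_i$ of $M$, the group $G$ induces a transitive $p$-group. By Sylow's theorem we can identify $M_i$ with some $\mathbb Z_p^{k_i}$ so that this action is triangular. Pad with zero entries to the common length $k=\max_i k_i$. Then $p^k\le|D|$.

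Since $e(u)\notin O$, Lemma 2 gives a polynomial of degree at most $d-1$ that vanishes on $O$ but not at $e(u)$. Compose it with the coordinatewise map $e$, extended arbitrarily to all of $D$ in each coordinate. The result is the required function, because $e$ maps $h^{-1}(q)$ into $O$. ∎

### 4.3 Stable Elements

Let $\mathbf A$ be a finite idempotent algebra with a cyclic term. Zhuk [26, Section 2.2] defines *steps* $C<_T B$ between nonempty subuniverses $C\subsetneq B$ of $\mathbf A$. Each has a type $T\in\{\mathrm{BA},\mathrm C,\mathrm S,\mathrm L,\mathrm{PC}\}$. One writes $B\lll\mathbf A$ if $B$ is reached from $A$ by zero or more steps.

We need the meaning of only two types.

- $C<_{\mathrm{BA}}B$ means that $C$ is *binary absorbing* in $B$: some binary term $f$ satisfies $f(C,B)\cup f(B,C)\subseteq C$.
- $C<_{\mathrm L}B$ implies that $C$ is a fiber of a homomorphism from $B$ to an algebra on some $\mathbb Z_p^k$ whose operations commute with $x-y+z$.

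In the second case $c$ is affine, idempotent and cyclic on $\mathbb Z_p^k$. It is therefore the average. Also $p\le|D|$ when $B\subseteq D$, since the image is a coset with more than one element.

We use the following results from [26, Section 2.3].

- **(Z1)** If $B\lll\mathbf A$ and $|B|>1$, there is a step $C<_TB$.
- **(Z2)** If $f:\mathbf A\to\mathbf A'$ is a surjective homomorphism, then $B\lll\mathbf A$ implies $f(B)\lll\mathbf A'$, and $B'\lll\mathbf A'$ implies $f^{-1}(B')\lll\mathbf A$.
- **(Z3)** If $B,B'\lll\mathbf A$ and $B\cap B'\neq\emptyset$, then $B\cap B'\lll\mathbf A$.
- **(Z4)** Let $R$ be a subdirect product of $\mathbf A_1,\dots,\mathbf A_n$, with $n\ge2$, and let $C_i<_{T_i}B_i\lll\mathbf A_i$. Suppose that $R$ misses $C_1\times\dots\times C_n$, but meets it after any one $C_j$ is replaced by $B_j$. Then all the types $T_i$ are equal. If $n\ge3$, this type is BA or L.

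Call $a\in A$ *stable in $\mathbf A$* if $\{a\}\lll\mathbf A$. All algebras below are subalgebras of powers of $\mathbf D$.

**Lemma 4.** *The common type in (Z4) is never BA. Consequently, if $u$ is stable in $\mathbf A$ and $u\in W\lll\mathbf A$, then $u$ lies in every nonempty binary absorbing subuniverse of $W$.*

*Proof.* We first recall an argument on minimal Taylor algebras from [5]. Let $C$ absorb $B$ by $f$. Put $g=f(x_1,f(x_2,\dots f(x_{r-1},x_r)\dots))$, and let $c'$ be $c$ applied to the $r$ cyclic shifts of $g$.

On $B$, the value of $c'$ lies in $C$ as soon as one argument does. The same holds for every term in $c'$ and every variable that occurs in it. Since $c'$ is cyclic, the choice of $c$ makes $c$ a term in $c'$. By cyclicity, the value of $c$ on $B$ lies in $C$ as soon as any one argument does.

Suppose all types in (Z4) are BA. Let $t^j\in R$ be a tuple obtained when $C_j$ is replaced by $B_j$. Then $c(t^1,t^2,\dots,t^2)$ lies in $R\cap\prod_iC_i$, a contradiction.

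For the consequence, suppose that $Z<_{\mathrm{BA}}W$ and $u\notin Z$. In a chain of steps from $A$ to $\{u\}$, take the step $C<_TB$ such that $B$ meets $Z$ and $C$ does not. Apply (Z4) to the equality relation on $A$ and the two steps $Z<_{\mathrm{BA}}W$ and $C<_TB$. Their common type would be BA. ∎

For a nonempty $R\le\mathbf D^n$, call a full or partial tuple *$R$-stable* if each entry $x_i$ is stable in $\mathrm{pr}_iR$. The tuple need not belong to $R$.

**Lemma 5.** *Every $R$-stable tuple in a projection $\mathrm{pr}_IR$, where $I$ may be empty, extends to an $R$-stable tuple of $R$. Every $R$-stable tuple of $R$ is stable in $R$.*

*Proof.* By (Z2) and (Z3), the set $F$ of extensions of the given tuple satisfies $F\lll R$. When $I$ contains all coordinates, this is the second claim. In general, repeated use of (Z1) gives $y\in F$ with $\{y\}\lll R$. By (Z2), $y$ is $R$-stable. ∎

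**Lemma 6.** *Let $R\le\mathbf D^n$ be nonempty. Every $R$-stable tuple $x\in\mathrm{cl}(R)$ belongs to $R$.*

*Proof.* Suppose not. Project onto a minimal set of coordinates on which $x$ is still outside $R$, and keep the names $R$, $x$ and $n$. We still have $x\in\mathrm{cl}(R)$, so $n>d$ and in particular $n\ge3$. By minimality, for each $i$ some tuple of $R$ differs from $x$ only in coordinate $i$.

Write $x=(u,x_n)$ and $U=\mathrm{pr}_{1,\dots,n-1}R$. By Lemma 5, $u$ is stable in $U$.

For each $i$, fix a chain of steps from $\mathrm{pr}_iR$ to $\{x_i\}$. In the last chain, take the step from $B_n$ to $C_n$ such that $R$ meets $\{u\}\times B_n$ and misses $\{u\}\times C_n$. Then choose members $C_1,\dots,C_{n-1}$ of the other chains, maximal subject to $R\cap\prod_iC_i=\emptyset$. No $C_i$ equals $\mathrm{pr}_iR$, because some tuple of $R$ differs from $x$ only at $i$. Let $B_i$ be the predecessor of $C_i$ in its chain.

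The hypotheses of (Z4) now hold, so Lemma 4 gives $C_n<_{\mathrm L}B_n$. Let $\pi:B_n\to\mathbb Z_p^k$ be a homomorphism that has $C_n$ as a fiber. For $y\in U$, put
$$\rho(y)=\{\pi(b):b\in B_n,\ (y,b)\in R\},\qquad W=\{y\in U:\rho(y)\ne\emptyset\}.$$
Then $u\in W$ and $\pi(x_n)\notin\rho(u)$. By (Z2), $W\lll U$.

For $y\in W$, the set $\rho(y)$ is a subuniverse, hence a coset of a subspace $L_y$. Moreover,
$$L_{c(y^1,\dots,y^r)}\supseteq L_{y^1}+\dots+L_{y^r}.$$
So one of these subspaces, say $L$, contains all the others. The same inclusion shows that $\{y\in W:L_y=L\}$ is a binary absorbing subuniverse of $W$, by the term $c(y,z,\dots,z)$. Lemma 4 gives $L_u=L$.

Choose a linear form $\ell$ that vanishes on $L$ and separates $\pi(x_n)$ from $\rho(u)$. Then $h(y)=\ell(\rho(y))$ is a well-defined homomorphism $W\to\mathbb Z_p$. Put $q=\ell(\pi(x_n))$. We have $h(u)\ne q$, whereas $(y,x_n)\in R$ implies $y\in W$ and $h(y)=q$.

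Let $\phi$ be the function given by Lemma 3. The function $(y,b)\mapsto[b=x_n]\,\phi(y)$ has degree at most $d$. It vanishes on $R$ but not at $x$. This contradicts $x\in\mathrm{cl}(R)$. ∎

**Theorem 3.** *Let $K_0,\dots,K_N\subseteq D^n$ be nonempty, and let $R_1,\dots,R_N\le\mathbf D^n\times\mathbf D^n$. Suppose that the left and right projections of each $R_t$ have closures $K_{t-1}$ and $K_t$, respectively. Then there are $s_0,\dots,s_N$ with $(s_{t-1},s_t)\in R_t$ for all $t$.*

*Proof.* Each $K_t$ is a subuniverse by Lemma 1. It has the same unary projections as the adjacent sides of $R_t$ and $R_{t+1}$, so these relations agree on which entries are stable.

By Lemma 5, $K_0$ contains a $K_0$-stable tuple $s_0$. Suppose that $s_{t-1}\in K_{t-1}$ is $K_{t-1}$-stable. By Lemma 6 it belongs to the left projection of $R_t$. By Lemma 5 it extends to an $R_t$-stable tuple $(s_{t-1},s_t)\in R_t$. Then $s_t\in K_t$ is $K_t$-stable, and we continue. ∎

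## 5 Automata Accepting Statements and Their Negations

We now prove the upper bounds of Theorem 1.

For an edge polymorphism, the subset construction suffices. The set of states that a statement reaches on a prefix is pp-definable, so by (F1) there are only $2^{\mathrm{poly}(n)}$ such sets. For a Taylor language there may be doubly exponentially many, and we use Theorem 3 instead.

**Lemma 7.** *If Γ is Taylor, every Γ-statement and its negation have unambiguous automata whose states have polynomial length. Their transitions and final states can be recognized in polynomial space.*

*Proof.* Consider a word of length $N\ge1$ whose letters define relations $\tau_1,\dots,\tau_N$. Place labels $K_0,\dots,K_N$ at the boundaries of the letters, all initially equal to $D^n$.

A head starts on letter 1. On letter $t$, it computes
$$R_t=\tau_t\cap(K_{t-1}\times K_t)$$
and replaces $K_{t-1}$ and $K_t$ by the closures of the left and right projections of $R_t$. It moves left if $K_{t-1}$ has changed and $t>1$. Otherwise it moves right. The procedure stops when the head leaves the word on the right.

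*The procedure decides the statement.* Labels only shrink. By Lemma 1, each is always a closed subuniverse, possibly empty. Every run of the statement stays inside the labels.

Call a letter *settled* if a step on it would change nothing. A step on $t$ leaves $R_t$ unchanged, so it settles $t$. By the rule for moving, all letters to the left of the head are always settled.

Each leftward crossing of a boundary follows a strict decrease of its label. So every boundary is crossed at most $2\lambda+1$ times, where $\lambda$ is the polynomial bound on chains from Lemma 1. In particular, the procedure stops.

At that point all letters are settled, so the labels are all empty or all nonempty. In the first case there is no run. In the second case Theorem 3 gives one.

*The procedure can be checked from left to right.* The *crossing sequence* of a boundary $t\ge1$ lists the value of $K_t$ at each crossing. Odd entries belong to rightward crossings, and even entries to leftward ones. The states of the automaton are the sequences of at most $2\lambda+1$ closed sets, of odd length, together with a fresh initial state. They have polynomial length.

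There is a transition between two sequences on a letter if they pass the following replay of the visits to that letter.

1. Start with the left label equal to the first entry of the left sequence, and the right label equal to $D^n$.
2. Perform a step. The label on the side where the head leaves must equal the next entry of the sequence on that side.
3. If that sequence has a further entry, take it as the label when the head returns, and repeat from 2.

The replay must end with a move to the right and must use up both sequences. From the initial state, the replay maintains $K_0$ itself and never moves left.

The true crossing sequences pass these tests, and the last of them has length one. Conversely, take any sequences that pass the tests, with the last of length one. By induction on time, the true computation follows their entries. When it leaves the word, the replay of letter $N$ is complete. So the sequence at boundary $N-1$ is used up, and the replay of letter $N-1$ is complete. Continuing leftwards, all the sequences are the true ones.

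Thus every word has exactly one run that ends in a sequence of length one. Accept if its entry is nonempty to recognize the statement, and if it is empty to recognize the negation.

Finally, a step can be computed in polynomial space. Enumerate the pairs in $R_t$ while maintaining the spaces of vanishing polynomials by Gaussian elimination. ∎

## 6 Automata Accepting Solution Plans

This section proves the upper bounds of Theorem 2.

**Triggerless rules.** Take the product of DFAs for the statements. Its size is $\exp_1$ for an edge polymorphism, and $\exp_2$ in general.

**All rules and validity.** An NFA for the plans that are not solutions first guesses a rule. If the rule has a trigger, it guesses a token to mark. It then runs automata for the negations of all the statements of the rule in parallel.

If Γ is Taylor, Lemma 7 gives this NFA states of polynomial length. For arbitrary Γ, the subset construction gives it states of exponential length. Testing emptiness on the fly puts validity in PSPACE and EXPSPACE, respectively. Determinizing and complementing gives DFAs for the solutions of size $\exp_2$ and $\exp_3$, respectively.

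**Games.** All these DFAs can be built within the corresponding time bounds. The game is a reachability game on the DFA. Its targets are the states from which closing all tokens leads to acceptance. Solving it takes time polynomial in the size of the DFA and the alphabet, and yields a controller whenever Charlie wins.

**Plan existence.** Guess the plan letter by letter. For each statement, maintain three kinds of sets:

- the set of states reachable on the unmarked prefix;
- a guess for the set of states from which the unmarked suffix has a run;
- while a trigger token is open, the set of states reachable when that token is marked.

The guessed sets are verified by the backward recurrence between consecutive positions, and the last one must be $D^n$. Tokens of one variable do not overlap, so each statement needs only a bounded number of sets at a time.

After the letter at which a trigger token ends, check that for some statement of the rule the third set meets the second. For a triggerless rule, check at the end that the first set is nonempty for some statement.

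This uses exponential space. All the sets are pp-definable. So, for an edge polymorphism, (F1) lets us store them by polynomially many generators and verify each update in polynomial space, by enumerating tuples. Savitch's theorem gives EXPSPACE and PSPACE.

## 7 Maximality of the Fragments

### 7.1 What Statements Can Express

A *small* DFA is given by a list of states and of transitions labeled by guards. A *succinct* NFA has bit vectors as states, and Boolean circuits define its initial states, transitions and final states.

**Lemma 8.** *For every Γ, small DFAs translate into Γ-statements in polynomial time. If Γ is not Taylor, so do succinct NFAs.*

*Proof.* Name two elements of $D$ as 0 and 1. For a DFA, take a variable $y_q$ for each state $q$. Impose $g\Rightarrow y_q=y'_{q'}$ for each transition from $q$ to $q'$ with guard $g$. At the last letter, set $y'_q$ to 1 if $q$ is final and to 0 otherwise. This forces $y_q$ to record whether the remaining suffix is accepted from $q$. At the first letter, require $y_{q_0}=1$ for the initial state $q_0$.

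If Γ is not Taylor, (F3) gives disjoint nonempty sets $B_0,B_1\subseteq D$ with the following property. If $B_0$ represents 0 and $B_1$ represents 1, then every Boolean relation is represented by an invariant, hence pp-definable, relation. A circuit then becomes a pp-formula with one quantified variable per gate. Guards supply the truth values of the propositions. ∎

**Lemma 9.** *Suppose that Γ has no edge polymorphism. There are distinct tuples $\mathbf 0,\mathbf 1$ of a fixed length, and a pp-definable ternary relation $\Theta$ on tuples of that length, with the following property. For all $b_1,\dots,b_k\in\{\mathbf 0,\mathbf 1\}$, there are $z_0=\mathbf 0,z_1,\dots,z_k=\mathbf 1$ with $\Theta(b_j,z_{j-1},z_j)$ for all $j$ if and only if some $b_j$ is $\mathbf 1$.*

*Proof.* Let $\mathbf 0$ and $\mathbf 1$ be the two binary projections, viewed as tuples in $D^{D^2}$. Let $\Theta$ be generated under all polymorphisms by
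$$(\mathbf 0,\mathbf 0,\mathbf 0),\quad(\mathbf 0,\mathbf 1,\mathbf 1),\quad(\mathbf 1,\mathbf 0,\mathbf 0),\quad(\mathbf 1,\mathbf 1,\mathbf 1),\quad(\mathbf 1,\mathbf 0,\mathbf 1).$$
If some $b_j$ is $\mathbf 1$, the generators themselves supply the required $z_j$.

Suppose that the $z_j$ exist although all $b_j$ are $\mathbf 0$. Then there are 5-ary polymorphisms $t_1,\dots,t_k$ that satisfy $t_j(x,x,y,y,y)=x$ and
$$x=t_1(x,y,x,y,x),\qquad t_j(x,y,x,y,y)=t_{j+1}(x,y,x,y,x),\qquad t_k(x,y,x,y,y)=y.$$

In any algebra of the generated variety, take congruences with $\alpha\cap\beta\subseteq\gamma$. Take elements with
$$a\equiv_\alpha b,\quad a'\equiv_\alpha b',\quad a\equiv_\beta a',\quad b\equiv_\beta b',\quad a'\equiv_\gamma b'.$$
Then
$$t_j(a,b,a,b,a)\equiv_\gamma t_j(a,b,a',b',a')\equiv_\gamma t_j(a,b,a',b',b')\equiv_\gamma t_j(a,b,a,b,b).$$
The outer steps hold because both sides are $\beta$-related to each other and $\alpha$-related to $a$. Chaining over $j$ gives $a\equiv_\gamma b$.

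This is Gumm's Shifting Lemma, and its validity throughout a variety is equivalent to congruence modularity [19]. By (F2), Γ would have an edge polymorphism. ∎

### 7.2 Transcripts of Computations

A *ring machine* has a finite control and $2^k$ binary cells arranged in a cycle, all initially 0. In each step it reads the current cell, then receives a bit from Charlie and then a bit from Eve. It writes a bit, changes state, and moves to the next cell. Charlie wins if an accepting state is reached.

Ring machines simulate alternating Turing machines that use space proportional to the number of cells. By [13], deciding the winner is hard for EXPTIME, 2EXPTIME and 3EXPTIME when $k=\lceil\log n\rceil$, $k=n$ and $k=2^n$, respectively, with $n$ in unary. If Eve's bit is ignored, the first two cases are hard for PSPACE and EXPSPACE.

Give Charlie one state variable, on which he writes one symbol per time unit. He describes each step by a *record*:

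> marker, $k$ address bits, old bit, Charlie's bit, new bit.

The symbols for the different fields are distinct. If $k\le n$, the address symbols also carry their positions. There are two markers, and the marker $\sharp$ starts a *round*.

Eve has one Boolean variable. Its value during Charlie's bit is her choice. Its value during the new bit says whether she *challenges* the record.

A plan is a *transcript* if it meets two conditions.

- **Format.** Charlie's tokens have length one and form a nonempty sequence of complete records. The first address is zero, and $\sharp$ marks exactly the records with address zero. Old bits are 0 in the first round, and new bits follow the machine's transition function.
- **Succession.** Each address is the successor, modulo $2^k$, of the preceding address.

The *entry* of a record is its address together with its new bit. Its *query* is its address together with the negation of its old bit. A record is *honest* if its query is not an entry of the preceding round. A transcript describes a computation exactly when all its records are honest.

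For $k\le n$, one small DFA checks the format. Succession is checked by $k$ small DFAs, the $j$-th of which predicts bit $j$ of the next address.

For $k=2^n$ and non-Taylor Γ, a succinct automaton checks the format. Succession is checked by rules triggered by the address bits. Their statement computes the expected bit from the marked bit and the lower bits of the same address. It then counts $k+4$ positions ahead and compares, if there is a next record.

**Lemma 10.** *On sequences of complete records, honesty of the last record can be expressed by rules of size polynomial in $n$ in each of these cases:*

1. *$k=n$ and Γ is arbitrary;*
2. *$k=2^n$ and Γ is not Taylor;*
3. *$k=n$ and Γ has no edge polymorphism, using one triggerless statement.*

*In the third case, rules with triggers can also express honesty of all records.*

*Proof.* For case 1, let each marker trigger a rule with the following alternatives:

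- the marked record is not in the round that precedes the last round;
- its new bit equals the old bit of the last record;
- for some $j\le k$, its address differs from the last address in bit $j$.

These are $k+2$ small DFAs. For case 2, replace the last $k$ of them by one succinct NFA that guesses $j$.

For case 3, a *register* is a block of internal variables that holds one argument of $\Theta$. Use a register $z$ and three arrays of registers, $\mathit{cur}$, $\mathit{prev}$ and $\mathit{qry}$. The arrays are indexed by $(j,b)$ with $1\le j\le k+1$ and $b\in\{0,1\}$. Registers keep their contents unless one of the following applies.

- At $\sharp$, set $\mathit{prev}'=\mathit{cur}$ and leave $\mathit{cur}'$ unconstrained.
- At every marker, set $z'=\mathbf 0$.
- When bit $j$ of an entry is read and equals $b$, require $\Theta(\mathit{cur}_{j,b},z,z')$. For $j=k+1$, also require $z'=\mathbf 1$.
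- When bit $j$ of a query is read and equals $b$, set $\mathit{qry}'_{j,b}=\mathbf 0$ and $\mathit{qry}'_{j,1-b}=\mathbf 1$.

Finally, require $\mathit{prev}=\mathit{qry}$ at the last letter.

This forces $\mathit{cur}$ to encode the last query throughout the preceding round. By Lemma 9, the constraints of that round are satisfiable exactly when each of its entries differs from the query in some bit. In all other rounds, $\mathit{cur}$ can be filled with $\mathbf 1$.

To express honesty of all records, let the new bits be triggers, and impose $\mathit{prev}=\mathit{qry}$ at $\mathit{end}(a_0)$ instead. ∎

### 7.3 Lower Bounds

**Size of DFAs.** Take only the rules of Lemma 10 for the last record. For a nonempty set $X\subseteq\{0,1\}^{k+1}$, consider a prefix that consists of one round with set of entries $X$, followed by $\sharp$. Completing a record with query $v$ gives a solution if and only if $v\notin X$. Distinct sets $X$ therefore lead to distinct states, so at least $2^{2^{k+1}}-1$ states are needed.

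The three cases of Lemma 10 give the $\exp_2$ and $\exp_3$ entries of Theorem 2. The third case also gives the lower bound in Theorem 1(1). For the $\exp_1$ entry, take $n$ triggerless rules that each require a different value to occur.

**Complementation and disambiguation.** Suppose that Γ is not Taylor. On words $u\#v$ with $u,v\in\{0,1\}^{2^n}$, a succinct NFA can check $u\ne v$ by guessing a position.

An NFA for the negation needs $2^{2^n}$ states. Otherwise, accepting runs on two different words $u\#u$ and $v\#v$ could be spliced after $\#$.

An unambiguous automaton for the statement has at least as many states as the rank of the inequality matrix [22]. This rank is $2^{2^n}$. The proof of Theorem 1 is complete.

**Strategy existence.** Require that the plan is a transcript, and that:

- its last record is honest;
- no earlier record is challenged;
- its last record is challenged or reaches an accepting state.

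The last two conditions are finite-state, so the problem has polynomial size in each case of Lemma 10.

If Charlie wins the machine game, he records his winning strategy truthfully. He wins at the first challenge or at acceptance, whichever comes first.

If Eve wins the machine game, she follows her winning strategy and challenges the first dishonest record. A transcript that ends before this record is neither challenged nor accepting. One that ends at this record has a dishonest last record. One that ends later contains an earlier challenge. So Charlie never wins.

The three cases of Lemma 10 give, in order, 2EXPTIME-hardness for every Γ, 3EXPTIME-hardness for non-Taylor Γ, and 2EXPTIME-hardness for triggerless rules without an edge polymorphism.

For $k=\lceil\log n\rceil$, one small DFA per address checks the honesty of all records. Requiring an honest accepting transcript, with challenges ignored, gives EXPTIME-hardness for triggerless rules over every Γ.

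**Plan existence.** Use machines that ignore Eve's bit, and require an accepting transcript in which all records are honest. With $k=\lceil\log n\rceil$, this gives PSPACE-hardness for every Γ. With $k=n$, the last claim of Lemma 10 gives EXPSPACE-hardness when there is no edge polymorphism.

**Validity.** For the same machines, take one triggerless rule that lists the ways in which a plan can fail to be an honest accepting transcript. The problem is valid exactly when the machine has no accepting computation.

With $k=\lceil\log n\rceil$, all alternatives are small DFAs, which gives PSPACE-hardness. With $k=n$ and non-Taylor Γ, a succinct NFA detects a dishonest record by storing an entry and finding it as a query in the next round. This gives EXPSPACE-hardness and completes the proof of Theorem 2. ∎

## 8 Conclusions

Among the fragments obtained by fixing a finite constraint language with constants, we have found exactly those whose statements can be determinized within one exponential. We have also found exactly those whose statements can be complemented or disambiguated within one exponential. These two boundaries determine the complexity of plan existence, validity and strategy existence for Γ-problems.

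The classification leaves triggers and disjunction unrestricted, apart from the triggerless case. Its lower bounds concern Γ-rules, so they do not decide whether the syntactic eagerness conditions of [1, 15] are necessary. The degree $d$ depends only on $|D|$, but our bound on it is large, and a much smaller one would be needed in practice. It also remains open whether Lemma 7 extends to infinite plans with fairness conditions on the internal variables.
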